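# The Exact Pareto Frontier of Regret Minimization and Fixed-Budget Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regret must a bandit algorithm incur in $T$ rounds if it has to name the best of $L$ arms with failure probability at most $e^{-\phi}$? Zhong, Cheung and Tan studied this question for instances with gaps at least $\Delta$ and hardness $H_2\le H$. Their upper and lower bounds differ by large constants, by a $\log L$ term, and by a factor that can be of order $L$. We determine the answer up to universal constants. In a wide range of regimes we also determine its leading constant: with $K=L-1$, the minimax regret is
$$
(1+o(1))\,\frac{2\sqrt{KH}}{\big(1+\Delta\sqrt{H/K}\big)^2}\,\max\Big\{\phi,\ \log\frac TH\Big\}.
$$
When many arms are competitive, this formula holds until $\phi$ reaches $T/(2H)$, beyond which the task is impossible. For two arms we also solve the remaining regime, in which $\phi$ is proportional to $T$. There the frontier is an explicit algebraic curve, strictly above the usual change-of-measure bound.

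## 1 Introduction

A growers' cooperative has $L$ seed varieties and $T$ plots to plant in succession. Afterwards it will adopt one variety for good. Each plot given to an inferior variety costs part of a harvest, but only such plots can reveal that the apparent leader is the wrong choice. The number of plots cannot be increased if the evidence turns out to be ambiguous. The cooperative wants to know which levels of reliability it can promise, and how much harvest each level costs.

This is the trade-off between *regret minimization* (RM) and *best arm identification* (BAI) under a fixed budget. Zhong, Cheung and Tan (2021), henceforth ZCT, showed that the two goals conflict and proposed BoBW-lil'UCB to interpolate between them. Their bounds agree in order when the hardness constraint allows all gaps to be minimal, apart from a $\log L$ term that they left open. Qin and Russo (2024) obtained a sharp theory for experiments that may stop adaptively, and noted that none was available for a predetermined stopping time. We give a sharp minimax theory for that setting.

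**Main contributions.**

1. We determine the frontier up to universal constants, uniformly in $L$, $\Delta$ and $H$ (Theorem 5.2(i)). Its slope is the geometric mean of the two slopes in ZCT's comparison of upper and lower bounds. There is no $\log L$ term in the regret.
2. We determine the leading constant (Theorem 5.2(ii)). It is attained by a new algorithm, Anchored-UCB.
3. We locate the end of the frontier. For large $\phi$, a budget of about $2\phi(\sqrt H+1/\Delta)^2$ suffices, and this is asymptotically necessary at both extremes of the range of $H\Delta^2$ (Corollary 5.3).
4. For two arms and $\phi=\rho T$, we find the optimal regret at every Gaussian instance and every feasible $\rho$ (Theorem 6.1).

Appendix A lists the regimes in which the exact constant remains open.

**Novelty.** Three arguments drive the results. First, a candidate arm with small *expected simple regret* is enough to obtain the full benefit of a gap assumption. Second, a Euclidean norm inequality for the pull counts of UCB gives the sharp budget. Third, a lower bound in which the environment changes late in the experiment shows that an algorithm must hold part of its budget in reserve. Our two-armed algorithm holds exactly that reserve.

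**Literature review.** The conflict between RM and BAI goes back to Bubeck et al. (2009). With adaptive stopping it was studied by Degenne et al. (2019), and sharp asymptotics are due to Chan and Lai (2006), Qin and Russo (2024) and Yang et al. (2026). For a fixed instance and $\phi=o(T)$, our constant is the one that such results would suggest. They do not give uniformity over instances and numbers of arms, nor do they treat a hard budget proportional to $\phi$. Fan and Glynn (2021) and Simchi-Levi et al. (2023) trade expected regret against regret tails. Nouli et al. (2026) give upper bounds for BAI under a cap on realized regret relative to a baseline.

For fixed-budget BAI alone, Audibert et al. (2010) and Gabillon et al. (2012) obtained exponents of order $T/H$ when $H$ is known. Obstacles to adaptation and to instance-wise optimality are studied by Carpentier and Locatelli (2016) and Degenne (2023); see also Goldberger (2026). Hassidim et al. (2020) obtained, for PAC selection with many arms, the budget constant that appears in our special case $H=K/\Delta^2$. They do not consider regret.

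Several of our tools are borrowed. Garivier et al. (2016) found the fourfold saving in regret from a known gap with two arms. Sampling a candidate heavily and then testing rivals against it is the idea behind double explore-then-commit (Jin et al., 2021). Our confidence boundary is the normal mixture of Robbins (1970). Recommending the most-pulled arm appears in Bubeck et al. (2009), and Jamieson et al. (2014) avoid a union bound by summing independent per-arm variables. Lower bounds based on data whose distribution changes over time are used by Komiyama et al. (2022).

## 2 Problem Setup

There are $L\ge2$ arms, and $K=L-1$. Arm $i$ gives independent rewards from a $1$-sub-Gaussian distribution with mean $w_i$. Other scales reduce to this one; for example, rewards in $[0,1]$ should be doubled. "Gaussian" always means unit variance. The best arm is unique and is labelled $1$ in the analysis. Put $\Delta_i=w_1-w_i$ and $H_2=\sum_{i\ne1}\Delta_i^{-2}$.

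An algorithm, possibly randomized, pulls arms $i_1,\dots,i_T$ adaptively and outputs an arm $i_{\rm out}$. Its regret and failure probability are
$$
R_T=\mathbb E\sum_{t=1}^T\Delta_{i_t},\qquad e_T=\Pr(i_{\rm out}\neq1).
$$

Let $\mathcal B(\Delta,H)$ be the class of instances with $\Delta\le\Delta_i\le2$ for all $i\ne1$ and $H_2\le H$. Without loss of generality,
$$
\Delta^{-2}\le H\le K\Delta^{-2}.
$$
At the upper end, only the gaps are constrained. At the lower end, the constraint $\Delta_i\ge\Delta$ is redundant. Define
$$
d=\sqrt{K/H}\ \ge\Delta,\qquad G=\sqrt{KH}=Hd=K/d,\qquad \kappa=\frac{2G}{(1+\Delta/d)^2}\in[G/2,\,2G].
$$
We assume throughout that $d\le1/2$. Every instance in the class then satisfies
$$
\sum_{i\ne1}\Delta_i^{-1}\le G,\qquad \sum_{i\neq1}\Delta_i\le 2K\le G,\qquad L\le H. \tag{2.1}
$$

For $\phi\ge2$, the *Pareto frontier* is
$$
R_T^*(\phi)=\inf\Big\{\sup_{\mathcal B(\Delta,H)}R_T\ :\ \sup_{\mathcal B(\Delta,H)}e_T\le e^{-\phi}\Big\},
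$$
where the infimum is over algorithms and $\inf\emptyset=\infty$. We write $\Lambda=\max\{\phi,\log(T/H)\}$. The letter $C$ denotes a universal constant whose value may change between occurrences.

## 3 Discussion on Existing Algorithms

Table 3.1 compares leading terms on $\mathcal B(\Delta,H)$, converted to our scale.

**Table 3.1.** Guarantees at failure probability $e^{-\phi}$. The conditions for our entries are in Sections 4 and 5.

| Result | Regret bound | Largest $\phi$ |
|---|---|---|
| UGapEb (Gabillon et al., 2012) | none | at best $T/(32H)$ |
| BoBW-lil'UCB (ZCT) | at best $200\,G(\phi+\log L)$ | $T/(144(H+\Delta^{-2}))-\log L$ |
| Lower bound of ZCT | $\Delta H\phi/2$ | – |
| Our upper bounds | $\kappa\Lambda$ | $T/(2(\sqrt H+1/\Delta)^2)$ |
| Our lower bounds | $\kappa\Lambda$ | $\min\{T/(2H),\ T\Delta^2/(8-2d^2)\}$ |

The BoBW-lil'UCB entry applies (2.1) to its instance-dependent bound. ZCT's own corollary places the slope between the orders $\Delta H$ and $L/\Delta$.

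Better constants in the analysis of UCB would not reach $\kappa$. An index with confidence level $e^{-\phi}$ samples arm $i$ until its mean is certified to be below $w_1$, which takes about $2\phi/\Delta_i^2$ pulls. Within the class, however, arm $i$ can be best only if it beats every other arm by $\Delta$. Excluding this takes only about $2\phi/(\Delta_i+\Delta)^2$ pulls, provided that $w_1$ is already known accurately.

## 4 The Anchored-UCB Algorithm

For $x\geq0$ and $n\ge0$, define
$$
\ell(n)=\log(1+nd^2),\qquad b_x(n)=\sqrt{(n+d^{-2})\,(2x+\ell(n))}.
$$

> **Algorithm 1: Anchored-UCB$(\psi,\eta)$**
>
> **Input:** $T,L,\Delta,H$, a level $\psi\ge1$ and an accuracy $\eta\in(0,1]$.
>
> **Phase 1.** Run MOSS (Audibert and Bubeck, 2009) for $T_0=\lceil H\eta^{-6}\rceil$ rounds. Let $J$ be the arm pulled in a uniformly random one of these rounds.
>
> **Phase 2.** Pull $J$ another $T_1=\lceil2\psi/(\eta d)^2\rceil$ times. Let $\bar X$ be the average of these rewards, and set $\theta=\bar X+\Delta-\eta d$.
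>
> **Phase 3.** Discard all samples and pull each arm once. If arm $i$ has $n$ pulls in this phase, with average $\hat w_{i,n}$, put $U_i(n)=\hat w_{i,n}+b_\psi(n)/n$. The index of arm $J$ is $\max\{U_J,\theta\}$, and the index of every other arm $i$ is $U_i$. Until round $T$, pull an arm with the largest index.
>
> **Output** the arm with the most pulls in Phase 3. In a tie, choose the arm that reached this count first.

**Design of algorithm.** We call $\theta$ the *anchor*. If $J$ is best, the anchor is close to $w_1+\Delta$, so rivals are abandoned early. If $J$ is not best, the anchor is at most $w_1$ with high probability and has no effect. Phase 1 therefore need not identify the best arm reliably.

**Analysis for RM.**

**Theorem 4.1.** *Let $\psi\ge\max\{1,\log(T/H)\}$ and $T\ge T_0+T_1+L$. On every instance in $\mathcal B(\Delta,H)$,*
$$
R_T\ \le\ 2\psi\sum_{i\ne1}\frac{\Delta_i}{(\Delta_i+\Delta)^2}+C(\eta\psi+\eta^{-3})G\ \le\ \kappa\psi+C(\eta\psi+\eta^{-3})G .
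$$

**Analysis for BAI.**

**Theorem 4.2.** *There is a universal constant $C$ such that $e_T\le4e^{-\psi}$ throughout $\mathcal B(\Delta,H)$ whenever*
$$
T\ \ge\ 2(1+C\eta)\,\psi\Big(\sqrt H+\frac1\Delta\Big)^2+\frac{2\psi}{(\eta d)^2}+CH\Big(\eta^{-6}+\eta^{-1}\log\frac d\Delta\Big). \tag{4.1}
$$
*If Phases 1 and 2 are skipped and no anchor is used, the conclusion holds without the term $2\psi/(\eta d)^2$.*

Both theorems are proved in Appendix C. Since $d^{-2}=H/K$, the anchor uses a negligible part of the budget when $K$ is large, even if $\psi$ is of order $T/H$.

## 5 Pareto Frontier of RM and BAI

We first state limits that apply to every algorithm. All results of this section are proved in Appendix D.

**Theorem 5.1.** *Suppose an algorithm has $e_T\le e^{-\phi}$ throughout $\mathcal B(\Delta,H)$, where $\phi\ge2$.*

*(i) Take a Gaussian instance in the class with all gaps at most $2-\Delta$. If $H=K/\Delta^2$ or $H_2\le H-\Delta^{-2}$, then on this instance*
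$$
R_T\ge2(\phi-\log4)\sum_{i\ne1}\frac{\Delta_i}{(\Delta_i+\Delta)^2}.
$$

*(ii) With $t=\max\{\Delta/d,\,K^{-1/3},\,1/\Lambda\}$,*
$$
\sup_{\mathcal B(\Delta,H)}R_T\ \ge\ \frac{2G}{(1+t)^2}\max\{\phi-\log4,\ \Lambda-2\log(4\Lambda)\}.
$$

*(iii) The budget satisfies $T\ge2H(\phi-\log4)$ and $T\ge(8-2d^2)\Delta^{-2}(\sqrt\phi-\sqrt2)^2$.*

*If the class is restricted to rewards in $[-1,1]$, then (ii) and the first bound in (iii) hold with an extra factor $1-d^2$ on the right.*

**Tightness of the bounds.** Combining the upper and lower bounds gives our main result.

**Theorem 5.2.**

*(i) There is a universal constant $C$ such that, whenever $\phi\ge2$ and $T\ge CH(\phi+\log(d/\Delta))$,*
$$
\tfrac1{40}\sqrt{KH}\,\Lambda\ \le\ R_T^*(\phi)\ \le\ C\sqrt{KH}\,\Lambda .
$$

*(ii) Let $(T,L,\Delta,H,\phi)$ vary along any sequence with*
$$
\Lambda\to\infty,\qquad H\log\frac d\Delta=o(T),\qquad \phi=o(Td^2),\qquad \limsup\frac{2\phi(\sqrt H+1/\Delta)^2}{T}<1 .
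$$
*Assume that $K\to\infty$, or that $H\Delta^2\ge K^{1/3}$ along the sequence. Then*
$$
R_T^*(\phi)=(1+o(1))\,\kappa\Lambda .
$$

*(iii) If $\phi\to\infty$ and $\liminf 2\phi H/T>1$, then $R_T^*(\phi)=\infty$ eventually.*

When $H\Delta^2\to\infty$, the last two displayed conditions in (ii) reduce to $\limsup2\phi H/T<1$. Parts (ii) and (iii) then describe the whole frontier. It is flat up to $\phi=\log(T/H)$, rises with slope $\kappa$, and ends at $\phi=T/(2H)$.

When only the gaps are constrained, we have $d=\Delta$, and the formula becomes
$$
R_T^*(\phi)=(1+o(1))\,\frac{L-1}{2\Delta}\max\Big\{\phi,\ \log\frac{T\Delta^2}{L-1}\Big\}. \tag{5.1}
$$
For any number of arms, this holds whenever $\phi=o(T\Delta^2/L)$. If $L$ and $\Delta$ are fixed and $\log T\le\phi=o(T)$, let $\eta$ tend to zero slowly. Then Anchored-UCB also attains the bound of Theorem 5.1(i) asymptotically, at all the instances covered there simultaneously.

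For bounded rewards, the case treated in ZCT's corollary, part (i) holds with a different lower constant. Parts (ii) and (iii) hold provided that $d\to0$.

The results also locate the best error exponent when regret is ignored.

**Corollary 5.3.** *Fix $L,\Delta,H$, and let $e_T^*$ be the minimax failure probability on $\mathcal B(\Delta,H)$. Every limit point of $-T^{-1}\log e_T^*$ lies between*
$$
\frac1{2(\sqrt H+1/\Delta)^2}\qquad\text{and}\qquad\min\Big\{\frac1{2H},\ \frac{\Delta^2}{8-2d^2}\Big\}.
$$

The exponent is therefore $(1+o(1))/(2H)$ as $H\Delta^2\to\infty$. At the other extreme, $H\Delta^2=1$, it is $(1+O(d^2))/(8H)$ for every number of arms.

## 6 The Two-Armed Frontier at Exponential Accuracy

Let $L=2$ and fix $\Delta$, so that $H=\Delta^{-2}$. Formula (5.1) covers $\phi=o(T)$, and it remains to treat $\phi=\rho T$. The largest feasible $\rho$ is $\Delta^2/8$ (Kaufmann et al., 2016). For $0<\rho\le\Delta^2/8$ and $g>0$, define $\alpha(g)$ by
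$$
q(m)=2\rho-\Delta^2m(1-m),\qquad \frac1{\alpha(g)}=\min_{0<m\le1/2,\ q(m)>0}\Big\{\frac1m+\frac{g^2}{q(m)}\Big\}. \tag{6.1}
$$

**Theorem 6.1.** *Let $0<\rho\le\Delta^2/8$.*

*(i) Suppose a sequence of algorithms has $e_T\le e^{-\rho T+o(T)}$ on each Gaussian instance with gap $\Delta$. Then $\liminf R_T/T\ge g\alpha(g)$ on each Gaussian instance with gap $g\in[\Delta,2]$.*

*(ii) There is a sequence of algorithms with $e_T\le e^{-\rho T+o(T)}$ and $R_T\le g\alpha(g)T+o(T)$, uniformly over all instances in the class. Here $g$ is the gap of the instance.*

*(iii) For $\rho<\Delta^2/8$, let $s\in(0,1)$ be the unique solution of*
$$
\rho=\frac{\Delta^2}{8}(1-s)(1+s)^3 .
$$
*Then*
$$
\lim_{T\to\infty}\frac{R_T^*(\rho T)}{T}=\frac\Delta2\,s(1-s).
$$

The proof is in Appendix E. The curve exceeds the line (5.1) by the factor $8s/(1+s)^3$, which increases from $1$ to about $1.079$ as $\rho$ increases. At $\rho=\Delta^2/8$ we have $s\approx0.8393$. Thus the worst-case exponent of an equal split can be attained while giving the inferior arm, asymptotically and in expectation, less than $6.75\%$ of the budget.

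The usual change of measure gives only $\alpha(1-\alpha)(g+\Delta)^2\ge2\rho$. At $g=\Delta$, the true optimum satisfies this with slack $\Delta^2(1-s)^3(3s-1)/4>0$. That bound is therefore unattainable for every $\rho>0$.

## References

- Aronow, P. M., Kallus, N., and Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Bubeck, S., Munos, R., and Stoltz, G. (2009). Pure exploration in multi-armed bandits problems. *ALT*.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Chan, H. P. and Lai, T. L. (2006). Sequential generalized likelihood ratios and adaptive treatment allocation for optimal sequential selection. *Sequential Analysis*, 25.
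- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Degenne, R., Nedelec, T., Calauzènes, C., and Perchet, V. (2019). Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*.
- Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Gabillon, V., Ghavamzadeh, M., and Lazaric, A. (2012). Best arm identification: A unified approach to fixed budget and fixed confidence. *NeurIPS*.
- Garivier, A., Kaufmann, E., and Lattimore, T. (2016). On explore-then-commit strategies. *NeurIPS*.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Hassidim, A., Kupfer, R., and Singer, Y. (2020). An optimal elimination algorithm for learning a best arm. *NeurIPS*.
- Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. (2014). lil'UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*.
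- Jin, T., Xu, P., Xiao, X., and Gu, Q. (2021). Double explore-then-commit: Asymptotic optimality and beyond. *COLT*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.
- Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Nouli, G., Sentenac, F., and Schiffer, M. (2026). SHPRR: An algorithm for pure exploration under constrained regret. arXiv:2610.39837.
- Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.
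- Simchi-Levi, D., Zheng, Z., and Zhu, F. (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Yang, J., Tan, V. Y. F., and Jin, T. (2026). Best arm identification with minimal regret. *JMLR*, 27. arXiv:2409.18909.
- Zhong, Z., Cheung, W. C., and Tan, V. Y. F. (2021). Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. arXiv:2110.08627.

## A Conclusion and Further Discussion

We do not determine the leading constant for bounded $L\ge3$ when $\phi$ is of order $T/H$ or when $H\Delta^2<K^{1/3}$. For intermediate values of $H\Delta^2$, the end of the frontier is located only up to a constant factor.

We also do not claim that the budget term $H\log(d/\Delta)$ is optimal. It vanishes when only the gaps are constrained, and it never exceeds $\frac12H\log K$. In the fixed-confidence setting, a smaller entropy term is known to be necessary (Aronow et al., 2026).

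Finally, our algorithms use the parameters of the class, as the definition of the minimax frontier permits. We claim no guarantee for instances outside the class.

## B Useful Facts

### B.1 Standard results

We use three results from Lattimore and Szepesvári (2020).

- **MOSS (Theorem 9.1).** On any $1$-sub-Gaussian instance, MOSS with horizon $n\ge L$ has regret at most $39\sqrt{Ln}+\sum_i\Delta_i$.
- **Bretagnolle–Huber (Theorem 14.2).** For any event $A$, $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
- **Divergence decomposition (Lemma 15.1).** For one algorithm run on instances $\nu$ and $\nu'$, $\mathrm{KL}(P\|P')=\sum_i\mathbb E_P[N_i]\,\mathrm{KL}(\nu_i\|\nu_i')$, where $N_i$ is the number of pulls of arm $i$.

### B.2 Concentration

**Lemma B.1.** *Let $S_n$ be the partial sums of i.i.d. centered $1$-sub-Gaussian variables.*

*(a) There is a function $Z\ge0$ of the sequence such that $\Pr(Z\ge x)\le e^{-x}$ for all $x\ge0$, and $|S_n|\le b_Z(n)$ for all $n$.*

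*(b) For $\psi\ge1$, the variable $Y=\sup_{n\ge1}(-S_n-b_\psi(n))^+/n$ satisfies $\mathbb EY\le de^{-\psi}$.*

*Proof.* Averaging $e^{\lambda s-\lambda^2n/2}$ over $\lambda\sim\mathcal N(0,d^2)$ gives
$$
M_n(s)=\exp\Big(\frac{s^2}{2(n+d^{-2})}-\frac{\ell(n)}2\Big).
$$
This is increasing in $|s|$ and equals $e^x$ at $|s|=b_x(n)$. The process $M_n(S_n)$ is a nonnegative supermartingale starting at $1$. Ville's inequality gives (a) with $Z=\sup_{n\ge0}\log M_n(S_n)$.

For (b), fix $y>0$ and put $W_n=-S_n-yn$. Averaging $e^{-(\lambda+y)S_n-(\lambda+y)^2n/2}$ in the same way shows that $M_n(W_n)e^{yW_n+y^2n/2}$ is a nonnegative supermartingale starting at $1$. If $Y>y$, then $W_n\ge b_\psi(n)\ge1/d$ for some $n$, and this supermartingale reaches $e^{\psi+y/d}$. Hence $\Pr(Y>y)\le e^{-\psi-y/d}$. Integrate over $y$. ∎

**Lemma B.2.** *Let $Z_i\ge0$ be independent with $\Pr(Z_i\ge x)\le e^{-x}$, and let $a_i\in[0,1]$. For $\eta>0$ and $x\geq 0$,*
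$$
\Pr\Big(\sum_ia_iZ_i>(1+\eta)\Big(x+\eta^{-1}\sum_ia_i\Big)\Big)\le e^{-x}.
$$

*Proof.* We have $\mathbb Ee^{a_iZ_i/(1+\eta)}\le1+a_i/(1+\eta-a_i)\le e^{a_i/\eta}$. Multiply these bounds and apply Markov's inequality. ∎

### B.3 Inverting the boundary

**Lemma B.3.** *Let $g>0$, $x,x',n\ge0$ and $\eta\in(0,1]$. Put*
$$
u=(1+\eta)\Big(\sqrt{2x}+\sqrt{2x'}+\sqrt{8\log^+(d/g)}\Big)+\frac{10}\eta .
$$
*If $ng\le b_x(n)+b_{x'}(n)$, then $n\le u^2/g^2+2u/(dg)$. In particular, $\sqrt n\le u/g+1/d$.*

*Proof.* Let $v=g(\sqrt{n+d^{-2}}-1/d)$, so that $n=v^2/g^2+2v/(dg)$. It suffices to show that $v\le u$. We have
$$
v\le \frac{ng}{\sqrt{n+d^{-2}}},\qquad \ell(n)=2\log(1+vd/g)\le2\log^+(d/g)+2v .
$$
The hypothesis therefore gives $v\le A+\sqrt{8v}$, where $A=\sqrt{2x}+\sqrt{2x'}+\sqrt{8\log^+(d/g)}$. This implies $\sqrt v\le\sqrt A+\sqrt8$. Consequently $v\le A+\sqrt{8A}+8\le(1+\eta)A+10/\eta$. ∎

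## C Analysis of Anchored-UCB

Generate the Phase 3 rewards from one infinite sequence per arm, independently of the earlier phases. Let $Z_i$ be the variable of Lemma B.1(a) for arm $i$, and let $Y$ be the variable of Lemma B.1(b) for arm $1$. The $Z_i$ are independent. For all $n\ge1$,
$$
w_i+\frac{b_\psi(n)-b_{Z_i}(n)}n\le U_i(n)\le w_i+\frac{b_\psi(n)+b_{Z_i}(n)}n,\qquad U_1(n)\ge w_1-Y. \tag{C.1}
$$
If $Z_1<\psi$, then $Y=0$ and $U_1(n)>w_1$ for all $n$.

After the initialization of Phase 3, call a pull of a suboptimal arm $i$ *ordinary* if its index equals $U_i$, and *anchored* otherwise. An anchored pull requires $J\ne1$ and $\theta\ge U_1(n)$ for some $n$. Thus no anchored pull occurs on the event
$$
\mathcal E=\{\theta\le w_J+\Delta,\ Z_1<\psi\}.
$$
By the choice of $T_1$ and Lemma B.1,
$$
\Pr(\mathcal E^c\mid J)\le2e^{-\psi}. \tag{C.2}
$$

### C.1 Proof of Theorem 4.1

**Step 1: Cost and accuracy of the anchor.** By (2.1), Phase 1 has regret at most $39\sqrt{2K\cdot2H\eta^{-6}}+G\le79\eta^{-3}G$. Dividing by $T_0$ gives
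$$
\mathbb E\Delta_J\le79\eta^3d.
$$
Phase 2 costs $T_1\mathbb E\Delta_J\le C\eta\psi/d\le C\eta\psi G$. The initialization of Phase 3 costs at most $G$. By (C.2) and $Te^{-\psi}\le H$, anchored pulls cost at most $2Te^{-\psi}\mathbb E\Delta_J\le CG$.

The shortfall $\xi=(w_1+\Delta-\theta)^+$ satisfies
$$
\mathbb E\xi\le\mathbb E\Delta_J+\eta d+T_1^{-1/2}\le81\eta d. \tag{C.3}
$$

**Step 2: Time spent above a level.** For $i\ne1$, let $n_i(g)$ be the largest $n\ge1$ with $U_i(n)\ge w_i+g$, or $0$ if there is none. Put
$$
v_i=2\sqrt{2Z_i}+8\sqrt{d/\Delta_i}+10/\eta,\qquad u_i=(1+\eta)\sqrt{2\psi}+v_i .
$$
For every $g\ge\Delta_i/2$, (C.1) and Lemma B.3 give $n_i(g)\le u_i^2/g^2+2u_i/(dg)$. Also,
$$
u_i^2\le 2(1+\eta)^3\psi+2v_i^2/\eta\le2\psi+14\eta\psi+2v_i^2/\eta.
$$
Hence, simultaneously for all $g\ge\Delta_i/2$,
$$
\Delta_in_i(g)\le\frac{2\psi\Delta_i}{g^2}+\zeta_i,\qquad \zeta_i=\frac{56\eta\psi+8v_i^2/\eta}{\Delta_i}+\frac{4u_i}d. \tag{C.4}
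$$
We have $\mathbb Ev_i^2\le C(\eta^{-2}+d/\Delta_i)$ and $\mathbb Ev_i\le C(\eta^{-1}+d/\Delta_i)$. Using (2.1), $dH=K/d=G$ and $\sqrt\psi\le\eta\psi+1/\eta$, we obtain
$$
\sum_{i\ne1}\mathbb E\zeta_i\le C(\eta\psi+\eta^{-3})G. \tag{C.5}
$$

**Step 3: Ordinary pulls.** At an ordinary pull of arm $i$, its index is at least the indices of arms $1$ and $J$. Thus $U_i\ge\max\{w_1-Y,\theta\}$.

Suppose $Z_1<\psi$. Then arm $i$ has at most $n_i(\Delta_i+(\Delta-\xi)^+)$ ordinary pulls. The function $x\mapsto\Delta_i/(\Delta_i+x)^2$ is $2\Delta_i^{-2}$-Lipschitz on $[0,\infty)$. By (C.4), ordinary pulls cost at most
$$
2\psi\sum_{i\ne1}\frac{\Delta_i}{(\Delta_i+\Delta)^2}+4\psi H\xi+\sum_{i\ne1}\zeta_i .
$$

Suppose instead that $Z_1\ge\psi$. Arms with $\Delta_i\le2Y$ cost at most $2TY$ in total. Each other arm has at most $n_i(\Delta_i/2)$ ordinary pulls. The cost is therefore at most $2TY+8\psi G+\sum_{i\ne1}\zeta_i$.

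Take expectations, and use (C.3), (C.5), $T\,\mathbb EY\le G$ and $\psi\Pr(Z_1\ge\psi)\le1$. Together with Step 1, this proves the first inequality of the theorem.

**Step 4: Worst case over the class.** The function $h(x)=x/(1+\Delta x)^2$ has derivative $(1-\Delta x)/(1+\Delta x)^3$. It is therefore increasing and concave on $[0,1/\Delta]$. By (2.1), the average of the $1/\Delta_i$ is at most $1/d\le1/\Delta$. Hence
$$
2\sum_{i\ne1}\frac{\Delta_i}{(\Delta_i+\Delta)^2}=2\sum_{i\ne1}h(1/\Delta_i)\le2Kh(1/d)=\kappa. \qquad ∎
$$

### C.2 Proof of Theorem 4.2

**Step 1: Concentration.** Consider the conditions
$$
\frac{Z_1}{\Delta^2}+\sum_{i\ne1}\frac{Z_i}{\Delta_i^2}\le(1+\eta)\Big(\frac\psi{\Delta^2}+\frac{2H}\eta\Big), \tag{C.6}
$$
$$
Z_1+Z_j\le(1+\eta)\Big(\psi+\log(H\Delta_j^2)+\frac2\eta\Big)\quad\text{for all }j\ne1. \tag{C.7}
$$
Apply Lemma B.2 with weights $1$ and $\Delta^2/\Delta_i^2$, whose sum is at most $2H\Delta^2$. It shows that (C.6) fails with probability at most $e^{-\psi}$. By the same lemma, (C.7) fails with probability at most $\sum_{j\neq1}e^{-\psi}/(H\Delta_j^2)\le e^{-\psi}$.

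In view of (C.2), it suffices to show that the output is correct when $\mathcal E$, (C.6) and (C.7) all hold. Assume that they hold and that the output is $j\ne1$.

**Step 2: Inequalities for the pull counts.** Let $n_i+1$ be the number of Phase 3 pulls of arm $i$. If $i\ne1$ and $n_i\ge1$, the last pull of $i$ is ordinary, so $U_i(n_i)>w_1$. By (C.1),
$$
n_i\Delta_i\le b_\psi(n_i)+b_{Z_i}(n_i). \tag{C.8}
$$

The output arm satisfies a stronger inequality. Suppose $n_j\ge1$. By the output rule, arm $1$ had some count $n'\in[1,n_j]$ at the last pull of $j$, and $U_j(n_j)\ge U_1(n')$. The function
$$
\frac{b_\psi(n)-b_{Z_1}(n)}n=\frac{\sqrt{n+d^{-2}}}{n}\cdot\frac{2(\psi-Z_1)}{\sqrt{2\psi+\ell(n)}+\sqrt{2Z_1+\ell(n)}}
$$
is decreasing in $n$. We may therefore replace $n'$ by $n_j$ in the lower bound on $U_1(n')$ in (C.1). The terms $b_\psi(n_j)$ cancel, leaving
$$
n_j\Delta_j\le b_{Z_1}(n_j)+b_{Z_j}(n_j). \tag{C.9}
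$$
Both (C.8) and (C.9) hold trivially when the count is zero.

**Step 3: Summation in Euclidean norm.** Put $p=\sqrt{2\psi}$, $y_j=\sqrt{2(Z_1+Z_j)}$, and $y_i=\sqrt{2Z_i}$ for $i\notin\{1,j\}$. Define
$$
\beta=\eta^{-1}+\sqrt{\log(d/\Delta)},\qquad r_i=\frac1d+\frac{10\beta}{\Delta_i}.
$$
Then $(\sum_{i\ne1}r_i^2)^{1/2}\le11\beta\sqrt H$. Applying Lemma B.3 to (C.8) and (C.9) gives
$$
\sqrt{n_i}\le(1+\eta)\frac{p+y_i}{\Delta_i}+r_i\quad(i\ne1,j),\qquad \sqrt{2n_j}\le(1+\eta)\frac{y_j+y_j}{\Delta_j}+\sqrt2\,r_j. \tag{C.10}
$$
Both $\Delta_j^{-2}$ and $\Delta_j^{-2}\log(H\Delta_j^2)$ are at most $H$. Thus (C.7) and (C.6) imply, respectively,
$$
\frac{y_j}{\Delta_j}\le\frac{(1+\eta)p}{\Delta_j}+C\beta\sqrt H,\qquad \Big(\sum_{i\ne1}\frac{y_i^2}{\Delta_i^2}\Big)^{1/2}\le\frac{(1+\eta)p}\Delta+C\beta\sqrt H .
$$
Use the first bound for one of the two copies of $y_j$ in (C.10). Since $n_1\le n_j$, the triangle inequality and the second bound yield
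$$
\Big(\sum_{i=1}^Ln_i\Big)^{1/2}\le\Big(2n_j+\sum_{i\ne1,j}n_i\Big)^{1/2}\le(1+\eta)^2p\Big(\sqrt H+\frac1\Delta\Big)+C\beta\sqrt H .
$$

**Step 4: Conclusion.** Squaring, with $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$, gives
$$
T-T_0-T_1-L=\sum_in_i\le2(1+\eta)^5\psi\Big(\sqrt H+\frac1\Delta\Big)^2+CH\Big(\eta^{-3}+\eta^{-1}\log\frac d\Delta\Big).
$$
Moreover, $(1+\eta)^5\le1+31\eta$ and $T_0+T_1+L\le2\psi/(\eta d)^2+4H\eta^{-6}$. This contradicts (4.1) when its constant is large enough. If the first two phases are skipped, the same argument applies with $\theta=-\infty$ and $T_0=T_1=0$. ∎

## D Analysis of the Pareto Frontier

### D.1 Proof of Theorem 5.1

All instances are Gaussian until Step 5.

**Step 1: A single instance.** For $i\ne1$, raise the mean of arm $i$ to $w_1+\Delta$. The new gaps are $\Delta$ and $\Delta_k+\Delta$ for $k\ne1,i$. Under either hypothesis of (i), the new instance belongs to the class.

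Apply Bretagnolle–Huber to $\{i_{\rm out}\ne1\}$ under these two instances. It gives $\mathbb E[N_i](\Delta_i+\Delta)^2/2\ge\phi-\log4$. Summing the resulting bounds on $\Delta_i\mathbb E[N_i]$ proves (i).

**Step 2: Construct instances for (ii).** Under $P_1$, arm $1$ has mean $0$ and all other arms have mean $-d$. This instance has hardness $H$. For $i\neq1$, obtain $P_i$ by raising arm $i$ to $td$. Its gaps lie in $[\Delta,2d]$, and its hardness is at most $H$ if
$$
t^{-2}+(K-1)(1+t)^{-2}\le K.
$$
This is equivalent to $(1-t)(1+t)^3\le(K-1)t^3(2+t)$. It holds because $K^{-1/3}\le t\le1$, so that
$$
(K-1)t^3(2+t)\ge(1-t^3)(2+t)=(1-t)\big((1+t)^3+1\big).
$$

**Step 3: Change of measure.** Let $R$ be the largest regret on these $L$ instances. Put $c=2G/(1+t)^2$ and $x=R/c$. Some $i\ne1$ has $\mathbb E_1N_i\le R/(Kd)$, and hence $\mathrm{KL}(P_1\|P_i)\le x$. As in Step 1, $x\ge\phi-\log4$. This proves (ii) when $\Lambda=\phi$.

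Suppose now that $\Lambda=\log(T/H)$. By Bretagnolle–Huber and Markov's inequality,
$$
\tfrac12e^{-x}\le P_1(N_1<T/2)+P_i(N_1\ge T/2)\le\frac{4R}{tdT}.
$$
Since $c\le2Hd$ and $t\ge1/\Lambda$, we get $xe^x\ge e^\Lambda/(16\Lambda)$. Either $x\ge\Lambda$, or $e^x\ge e^\Lambda/(16\Lambda^2)$. In both cases $x\ge\Lambda-2\log(4\Lambda)$, which proves (ii).

**Step 4: The budget.** Let $P_0$ have all means zero, and let $P_i'$ raise arm $i$ to $d$. Each $P_i'$ belongs to the class. Data processing on the event $\{i_{\rm out}\ne i\}$ gives
$$
\mathbb E_0[N_i]\,d^2/2\ge\phi\,P_0(i_{\rm out}\ne i)-\log2.
$$
Summing over all $L$ arms yields $Td^2/2\ge K\phi-L\log2\ge K(\phi-\log4)$. This is the first bound in (iii).

For the second, let $\delta=\Delta/\sqrt{1-d^2/4}$. Under $P_\pm$, the first two arms have means $(\pm\delta/2,\mp\delta/2)$, and the others have mean $\delta/2-2$. Both instances belong to the class, since their hardness is at most $(1-d^2/4)H+K/4=H$.

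Let $Q$ replace the first two means by zero, and put $I=T\delta^2/8$. Under $Q$, we have $\log(dQ/dP_\pm)\le I+M_\pm$, where $M_\pm$ is a centered martingale sum with variance at most $2I$. Hence $Q(M_\pm>\sqrt{8I})\le1/4$. For one of the two signs, the output is wrong for $P_\pm$ with $Q$-probability at least $1/2$. Changing measure gives
$$
e^{-\phi}\ge\tfrac14e^{-I-\sqrt{8I}}.
$$
Thus $\phi\le(\sqrt I+\sqrt2)^2$, which is the second bound.

**Step 5: Bounded rewards.** In Steps 2 and 3 and the first half of Step 4, use $\{-1,1\}$-valued rewards with the same means. For means $a,b\in[-d,d]$, the divergence is
$$
\int_a^b\frac{z-a}{1-z^2}\,dz\le\frac{(a-b)^2}{2(1-d^2)}.
$$
The arguments then apply with $c$ multiplied by $1-d^2$, and with $d^2/2$ divided by $1-d^2$. ∎

### D.2 Proof of Theorem 5.2 and Corollary 5.3

For the upper bounds in Theorem 5.2, run Anchored-UCB with $\psi=\Lambda+\log4$. Whenever (4.1) holds, its failure probability is at most $e^{-\phi}$.

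**Step 1: Universal constants.** Take $\eta=1$. Since $d^{-2}\le\Delta^{-2}\le H$, the right side of (4.1) is at most $C'H(\phi+\log(T/H)+\log(d/\Delta))$ for a universal $C'$. This is at most $T$ if the constant in (i) is large enough. Theorem 4.1 gives the upper bound.

For the lower bound, note that $2G/(1+t)^2\ge G/2$. The maximum in Theorem 5.1(ii) is at least $\Lambda/20$: use its first term if $\Lambda<10$, and its second term otherwise.

**Step 2: The leading constant.** Under the assumptions of (ii), eventually $T/H\ge\Lambda$. Thus $T/H\to\infty$ and $\psi-\phi=o(T/H)$. It follows that
$$
\psi/d^2=o(T),\qquad \limsup2\psi(\sqrt H+1/\Delta)^2/T<1.
$$
For each sufficiently small fixed $\eta$, condition (4.1) therefore holds eventually. Theorem 4.1 gives $\limsup R_T^*(\phi)/(\kappa\Lambda)\le1+C\eta$. Now let $\eta\downarrow0$.

For the lower bound, $H\Delta^2\ge K^{1/3}$ is equivalent to $\Delta/d\ge K^{-1/3}$. Either assumption on $K$ therefore gives $t-\Delta/d\to0$. Theorem 5.1(ii) yields $\liminf R_T^*(\phi)/(\kappa\Lambda)\ge1$.

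**Step 3: The endpoint.** Part (iii) and the upper bound in Corollary 5.3 follow from Theorem 5.1(iii). For the lower bound in the corollary, fix $0<\rho<1/(2(\sqrt H+1/\Delta)^2)$. Apply Theorem 4.2 without the first two phases, with $\psi=\rho T$ and a sufficiently small fixed $\eta$. ∎

## E Analysis of the Two-Armed Frontier

The feasible set in (6.1) is an interval $(0,m_\rho)$ with $m_\rho\le1/2$. The objective diverges at both ends, so the minimum is attained in the interior. The function $1/\alpha(g)$ is concave in $g^2$, so $\alpha$ is continuous and positive on $(0,\infty)$.

For $0\le a<m\le1/2$, put
$$
F_g(a,m)=g^2\frac{am}{m-a}+\Delta^2m(1-m).
$$
This is increasing in $a$. Rearranging (6.1) shows that, for $a>0$,
$$
a\ge\alpha(g)\quad\Longleftrightarrow\quad F_g(a,m)\ge2\rho\ \text{ for all }m\in(a,1/2]. \tag{E.1}
$$

### E.1 Proof of Theorem 6.1(i)

**Step 1: A late state.** Fix a Gaussian instance with means $(w_1,w_1-g)$. Suppose that $\liminf\mathbb EN_2/T<a_0<\alpha(g)$. By (E.1), there is $m\in(a_0,1/2]$ with $F_g(a_0,m)<2\rho$.

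By Markov's inequality, $\Pr(N_2\le a_0T)\ge c>0$ along a subsequence. For large $T$, on this event arm $1$ reaches $n=\lceil(1-m)T\rceil$ pulls. By the pigeonhole principle, there is a deterministic $k\le a_0T$ such that the event
$$
\mathcal A=\{\text{arm 2 is pulled exactly $k$ times in the first $n+k$ rounds}\}
$$
has probability at least $c/(T+1)$. Pass to a further subsequence on which $k/T\to a\le a_0$.

**Step 2: Construct instances.** Put $v=ga/(m-a)$. Let $Q$ follow the given instance for $n+k$ rounds, and afterwards use Gaussian rewards with means
$$
\Big(w_1-\frac{mv}{1-m},\ \ w_1+v\Big).
$$
The probability of $\mathcal A$ is unchanged. Let $P_\pm$ be the stationary Gaussian instances with means
$$
\big(w_1\pm m\Delta,\ \ w_1\mp(1-m)\Delta\big).
$$
They have gap $\Delta$ and opposite best arms, and they do not depend on $T$.

**Step 3: Change of measure.** Let $\delta_t^\pm$ be the difference between the means of the arm pulled in round $t$ under $Q$ and under $P_\pm$. After round $n+k$, its square is $(v\pm(1-m)\Delta)^2$ for arm $2$. For arm $1$, this value is multiplied by $m^2/(1-m)^2\le1$. Therefore, on $\mathcal A$,
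$$
\begin{aligned}
\frac1T\sum_t(\delta_t^\pm)^2&\le(1-m)m^2\Delta^2+a\big(g\mp(1-m)\Delta\big)^2+(m-a)\big(v\pm(1-m)\Delta\big)^2+o(1)\\
&=F_g(a,m)+o(1).
\end{aligned}
$$
The cross terms cancel because $(m-a)v=ag$.

Under $Q$, we have $\log(dQ/dP_\pm)=\frac12\sum_t(\delta_t^\pm)^2+M_\pm$. Here $M_\pm$ is a sum of conditionally Gaussian martingale differences with bounded variances. Hence $Q(M_\pm>T^{2/3})=e^{-\Omega(T^{1/3})}$.

Every output is wrong for one of $P_+$ and $P_-$. For one sign, the event that $\mathcal A$ holds, the output is wrong and $M_\pm\le T^{2/3}$ thus has $Q$-probability $\Omega(1/T)$. The failure probability under that instance is at least $\exp(-TF_g(a_0,m)/2-o(T))$. Since $F_g(a_0,m)<2\rho$, this contradicts the hypothesis. ∎

### E.2 Proof of Theorem 6.1(ii)

In this proof, $g_*$ denotes the true gap and $g$ denotes an estimate of it. We take $T$ large.

**Step 1: Pilot and parameters.** Pull each arm $\lceil T^{2/3}\rceil$ times. Call the arm with the larger average the *leader*, and the other the *follower*. Subtract $T^{-1/4}$ from the absolute difference of the averages, and clip the result to $[\Delta/2,2]$ to obtain $g$. Discard the pilot samples.

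Let $T'$ be the largest even integer such that at least $T'+1$ rounds remain. Put $k=\lceil\alpha(g)T'\rceil$ and $a=k/T'$.

For feasible $m$ in (6.1), write $u=1/2-m$. Then $q(m)\le\Delta^2u^2$ and $1/m\ge2+8u^2$. By the AM–GM inequality, $1/\alpha(g)\ge2+\sqrt{32}\,g/\Delta$. Thus $1/a\ge2+4g/\Delta$ for large $T$, uniformly in $g\in[\Delta/2,2]$. Consequently the increasing function $m\mapsto\Delta(1-m)(m-a)$ on $[a,1/2]$ equals $ga$ at some $m_c\in(a,1/2]$.

For $m\in[m_c,1/2]$, write $A=am/(m-a)$ and $B=m(1-m)$. By the choice of $m_c$ and by (E.1),
$$
Ag\le B\Delta\ \ (\text{with equality at }m=m_c),\qquad Ag^2+B\Delta^2\ge2\rho. \tag{E.2}
$$

**Step 2: The algorithm.** Let $\bar X_n$ and $\bar X'_n$ be the averages of the first $n$ new rewards of the leader and the follower. Pull the follower $k$ times, and then pull the leader repeatedly. At each count $n=T'/2,\dots,n_c$, where $n_c=\lfloor(1-m_c)T'\rfloor$, check whether
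$$
\bar X_n-\bar X_k'\ge g.
$$

- If all checks pass, pull the leader until the end and output it.
- If the first failure is at count $n'$, put $n=\max\{n'-1,T'/2\}$. Pull the follower until it has $T'-n$ samples. Output the leader if $\bar X_n\ge\bar X'_{T'-n}$, and the follower otherwise.

The second branch uses at most $T'+1$ rounds after the pilot. Any remaining rounds are played arbitrarily.

**Step 3: Failure probability.** Condition on the pilot. The bounds below hold for every pilot outcome.

An error in the first branch requires the leader to be inferior and the last check to pass. At $m=m_c$, the equality $Ag=B\Delta$ gives
$$
\frac{(g+\Delta)^2}{1/a+1/(1-m_c)}=\frac{(g+\Delta)^2}{1/A+1/B}=Ag^2+B\Delta^2\ge2\rho .
$$
Since $n_c\ge(1-m_c)(T'-2)$, this error has probability at most $e^{-\rho(T'-2)}$.

An error in the second branch with $n=T'/2$ has probability at most $e^{-T'\Delta^2/8}\le e^{-\rho T'}$.

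Now fix $n\in(T'/2,n_c]$. Put $m=1-n/T'\in[m_c,1/2]$ and
$$
U=\bar X_n-\bar X'_k,\qquad V=\bar X_n-\bar X'_{T'-n},\qquad W_\pm=Ag(U-V)\pm B\Delta V.
$$
If the second branch uses this $n$, then $U\ge g$. As linear forms in the independent rewards, $U-V$ and $V$ have orthogonal coefficient vectors, with squared norms $1/(AT')$ and $1/(BT')$. Thus $W_\pm$ is sub-Gaussian with variance proxy $(Ag^2+B\Delta^2)/T'$. Also, $\mathbb E(U-V)=0$.

- If the leader is inferior, then $\mathbb EW_+\le-B\Delta^2$. An error requires $V\ge0$, and then (E.2) gives $W_+=AgU+(B\Delta-Ag)V\ge Ag^2$.
- If the leader is best, then $\mathbb EW_-\le-B\Delta^2$. An error requires $V<0$, and then $W_-=AgU-(Ag+B\Delta)V\ge Ag^2$.

In either case the probability is at most $\exp(-T'(Ag^2+B\Delta^2)/2)\le e^{-\rho T'}$. A union bound over $n$ gives
$$
e_T\le(T+2)e^{-\rho(T'-2)}=e^{-\rho T+o(T)}.
$$

**Step 4: Regret.** With probability $1-o(1)$, uniformly over the class, the pilot estimates the signed gap to within $T^{-1/4}/2$. The leader is then best, and
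$$
\tfrac12T^{-1/4}\le g_*-g\le\tfrac32T^{-1/4}.
$$
Since $\alpha$ is bounded away from zero on $[\Delta/2,2]$, each check then fails with probability $e^{-\Omega(\sqrt T)}$. So with probability $1-o(1)$, the inferior arm receives only $\lceil T^{2/3}\rceil+k$ pulls. By uniform continuity of $\alpha$, this is $\alpha(g_*)T+o(T)$. The complementary event contributes $o(T)$ to the regret. ∎

### E.3 Proof of Theorem 6.1(iii)

**Step 1: The worst gap.** A minimizer $m$ in (6.1) satisfies the first-order condition
$$
q(m)=mg\Delta\sqrt{1-2m}. \tag{E.3}
$$
In particular, $q(m)\le mg\Delta$. For $g\ge\Delta$, it follows that
$$
\frac1{g\alpha(g)}=\frac1{mg}+\frac g{q(m)}\ge\frac1{m\Delta}+\frac\Delta{q(m)}\ge\frac1{\Delta\alpha(\Delta)}.
$$
Thus $g\alpha(g)$ is largest at $g=\Delta$.

**Step 2: Parametrization.** Set $g=\Delta$ and $s=\sqrt{1-2m}\in(0,1)$. Then (E.3) and (6.1) become
$$
\frac{8\rho}{\Delta^2}=(1-s)(1+s)^3,\qquad \alpha(\Delta)=\frac{ms}{1+s}=\frac{s(1-s)}2.
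$$
The function $(1-s)(1+s)^3$ increases from $1$ on $[0,1/2]$ and then decreases to $0$. The solution $s\in(0,1)$ is therefore unique and continuous in $\rho$.

**Step 3: Conclusion.** Part (i) gives $\liminf R_T^*(\rho T)/T\ge\Delta s(1-s)/2$. For the reverse inequality, use the algorithm of part (ii) with an exponent $\rho'\in(\rho,\Delta^2/8]$. Its failure probability is at most $e^{-\rho T}$ for large $T$. Apply Step 1 and let $\rho'\downarrow\rho$. ∎
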